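\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ii}{{\bf i}}
\newcommand{\jj}{{\bf j}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\one}{{\bf 1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Iterated `Regression Anytime' Can Require\\ Polynomially Many Samples per Cube}
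\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RAWBFST algorithm of Bender and Schweizer approximates a conditional expectation over one Euler step of size $\Delta$ by polynomials of degree $Q\geq1$ on cubes of side $h\gg\sqrt\Delta$, using $O(\log\Delta^{-1})$ samples per cube. We show that this sample size can fail when the step is iterated up to a fixed horizon. Our main example is a constant drift along a coordinate axis without noise. In every dimension $D\geq2$ and for every degree, the mean squared error grows faster than any power of $\Delta^{-1}$, for every non-constant terminal condition of class $\mathcal C_b^{Q+1}$. For compactly supported terminal conditions, the sample size separating divergence from convergence is $(h\log\Delta^{-1})^{-1/2}$ up to constant factors. In dimension one, logarithmically many samples suffice if and only if $Q\equiv0$ or $3$ modulo $4$, and we find the critical sample size for the other degrees. For those degrees, worst-case divergence persists on the untruncated grid when a Brownian coordinate is added. The cause is the finite-sample bias of least squares. In the drift model, one residual correction per step restores convergence with logarithmically many samples.
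\end{abstract}

\section{Introduction}

Least-squares Monte Carlo methods solve dynamic programming equations by replacing each conditional expectation with a regression on simulated data \cite{LS}. In the `regression later' variant \cite{GY}, the value function itself is fitted, and the conditional expectation of the fit is computed in closed form. The regression is then free of observation noise, and very few samples may be enough. Bender and Schweizer \cite{BS} made this precise with their RAWBFST algorithm, which fits a polynomial on each cube of a grid and discards the fit if the regression matrix is badly conditioned. For one Euler step of size $\Delta$ with bounded, possibly degenerate coefficients and a smooth enough integrand, they obtain any prescribed polynomial rate from $L=O(\log\Delta^{-1})$ samples per cube.

A dynamic program requires of the order of $\Delta^{-1}$ such steps. The theory in \cite{BS} covers a single one. The multi-step experiments in that paper are calibrated under a working hypothesis, labelled there as a guess: nesting the regressions multiplies the root mean squared error by about $\Delta^{-1/2}$, as it does for `regression now' \cite{LGW}. Under this hypothesis $L$ can stay logarithmic. This is the source of the gain over the stratified method of \cite{GLTV}, which uses polynomially many samples per cube.

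We show that the hypothesis is false in the generality of the one-step theorem. It fails for the dynamics $dX_t=e_1\,dt$, for which the exact solution is a translate of the terminal condition. Let $h$ be the side length of the cubes and $Q\geq1$ the degree. In dimension $D\geq2$, the iteration amplifies errors by a factor
$$
\exp\big(\Theta(h^{-1}L^{-2})\big),
$$
up to powers of $h$. Hence about $h^{-1/2}$ samples per cube are necessary and sufficient. In dimension one the answer depends on $Q$ modulo $4$. The exponent is of order $h^{-1}L^{-2}$ for $Q\equiv1$ and of order $h^{-1}L^{-2-2/Q}$ for $Q\equiv2$, while the amplification is bounded for $Q\equiv0,3$.

The first ingredient of the proof is the bias of least squares with a random design. It has relative size $1/L$ and is harmless in one step, but it has the same sign in every step. The second ingredient is a Fourier analysis. With exact projections in place of regressions, the algorithm is, to leading order, the upwind discontinuous Galerkin method. That method damps a wave of frequency $\omega$ per cube at a rate of only $\omega^{2Q+2}$. The bias perturbs the rate at a lower power of $\omega$ and therefore dominates for long waves. Its sign follows from the positivity of the linearization coefficients of the Legendre polynomials.

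Earlier multi-step analyses of `regression later' and related methods, such as \cite{BSt,BP,CO}, give upper bounds on the error. We are not aware of a published lower bound on the number of samples per cube as $\Delta\to0$. The closest phenomenon we know is the instability of Lagrange--Galerkin schemes under inexact quadrature, found by Morton, Priestley and S\"uli \cite{MPS}.

Section \ref{sec:main} states the results and compares them with earlier work. Section \ref{sec:bias} computes the bias, and Section \ref{sec:spec} finds its effect on the spectrum of one step. The two theorems are proved in Sections \ref{sec:proof} and \ref{sec:brown}.

\subsection*{Notation}
We write $x=(x_1,x')\in\R\times\R^{D-1}$, $e_1$ for the first unit vector, and $\im$ for the imaginary unit. $\PP$ is the space of polynomials on $\R^D$ of total degree at most $Q$, complexified when we discuss spectra. $\LL_n$ is the Legendre polynomial of degree $n$ on $[0,1]$ with $\LL_n(1)=1$. Functions in $\mathcal C_b^{Q+1}$ have bounded continuous derivatives of orders $0,\ldots,Q+1$. Positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on the fixed parameters and on a fixed terminal condition. They never depend on $\Delta$, $L$ or the frequency $\omega$. All statements about the algorithm are for sufficiently small $\Delta$, and $o(1)$ refers to $\Delta\to0$, uniformly over the sample sizes under consideration. Result numbers in \cite{BS} refer to the arXiv version.

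\section{Iterated RAWBFST: Algorithm, main results, and discussion}\label{sec:main}

\subsection{Setting of the problem}

Fix $T>0$, $b\in\R^D$ and $\sigma\in\R^{D\times D}$. Let $\Delta=T/N$, and let $\xi$ be standard normal in $\R^D$. Counting steps backwards from maturity, we consider the recursion
$$
y_0=y,\qquad y_n(x)=E\big[y_{n-1}(x+b\Delta+\sigma\sqrt\Delta\,\xi)\big],\quad n=1,\ldots,N.
$$
It is linear and contains no derivative weights. Our main example is the \emph{drift model}
\begin{equation}\label{eq:drift}
b=e_1,\qquad\sigma=0,
\end{equation}
in which $y_N=y(\cdot+Te_1)$. Errors are measured with respect to the standard normal law $\mu_1$ on $\R^D$. These data satisfy Assumption 2.1 of \cite{BS}.

\subsection{The algorithm and its critical sample size}

We apply Algorithm 2.3 of \cite{BS} repeatedly with fresh samples, in the manner of Algorithm 3.1 there.

\begin{alg}\label{alg}
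Let $\Gamma$ be the union of the cubes $\Gamma_\ii=h(\ii+(0,1]^D)$, $\ii\in\Z^D$, that meet the centered ball of radius $r_1$. Let $\eta_\ii$ be the vector of Legendre products that forms an orthonormal basis of $\PP$ for the uniform law on $\Gamma_\ii$. Set $\hat y_0=y$. For $n=1,\ldots,N$, set $\hat y_n=0$ outside $\Gamma$, and do the following independently on each cube in $\Gamma$.
\begin{itemize}
\item Step 1: For $l=1,\ldots,L$, draw independently $U_l$ uniform on $\Gamma_\ii$ and $\xi_l$ standard normal. Put $X_l=U_l+b\Delta+\sigma\sqrt\Delta\,[\xi_l]_{r_2}$, where $[\cdot]_{r_2}$ clips each coordinate at $\pm r_2$.
\item Step 2: If $\lambda_{\min}\big(\frac1L\sum_l\eta_\ii(X_l)\eta_\ii(X_l)^\top\big)\geq\tau$, let $\hat p\in\PP$ minimize $\sum_l|\hat y_{n-1}(X_l)-\hat p(X_l)|^2$. Otherwise let $\hat p=0$.
\item Step 3: For $x\in\Gamma_\ii$, set $\hat y_n(x)=E_\xi\big[\hat p(x+b\Delta+\sigma\sqrt\Delta\,[\xi]_{r_2})\big]$.
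\end{itemize}
\end{alg}

Let $\delta$ be the probability that the test in Step 2 fails. It is the same for all cubes and steps. The error criterion is
$$
\EE(y)=E\left[\int_{\R^D}|\hat y_N(x)-y_N(x)|^2\,\mu_1(dx)\right].
$$

\begin{ass}\label{ass}
The numbers $Q\geq1$, $\tau\in(0,1)$, $\gamma\in(0,1/2)$ and $c_{\rm cube}>0$ are fixed, $h=c_{\rm cube}\Delta^\gamma$, and $r_1\asymp r_2\asymp\sqrt{\log\Delta^{-1}}$. Moreover $L\geq L_0(\Delta)$, where $L_0(\Delta)\to\infty$ is such that $\delta\leq C\Delta$ for all $L\geq L_0(\Delta)$.
\end{ass}

This assumption is in force throughout. Since $\delta\leq Ce^{-cL}$ by Lemma \ref{lem:bias}, one can take $L_0\asymp\log\Delta^{-1}$. In particular, the calibration of Theorem 2.5 in \cite{BS} with rate parameter $\rho\in\N$ is covered. By Section 5 of that paper, it gives $\delta=O(\Delta^\rho)$ for the prescribed sample size and all larger ones.

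Call the pair $(D,Q)$ \emph{unstable} if $D\geq2$, or if $D=1$ and $Q\equiv1,2\pmod4$. For unstable pairs let
$$
\beta=\beta(D,Q)=\begin{cases}2+2/Q,& D=1\text{ and }Q\equiv2\pmod 4,\\ 2,&\text{otherwise.}\end{cases}
$$

\begin{thm}\label{thm:main}
Consider the drift model \eqref{eq:drift} and let $y\in\mathcal C_b^{Q+1}(\R^D)$. There are $c,C,\Delta_0>0$ such that the following holds for all $\Delta\leq\Delta_0$ and $L\geq L_0(\Delta)$.
\begin{itemize}
\item[(i)] If $(D,Q)$ is unstable, $y$ is not constant, and $hL^\beta\leq c$, then
$$
\EE(y)\geq h^{D+2Q+5}\exp\left\{\frac{c}{hL^\beta}\right\}.
$$
\item[(ii)] If $(D,Q)$ is unstable and $y$ has compact support, then
$$
\EE(y)\leq C\left(h^{2Q}+\frac\delta\Delta\right)\exp\left\{\frac{C}{hL^\beta}\right\}.
$$
\item[(iii)] If $D=1$, $Q\equiv0,3\pmod4$, and $y$ has compact support, then $\EE(y)\leq C(h^{2Q}+\delta/\Delta)$.
\end{itemize}
\end{thm}

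With the calibration of \cite{BS}, we have $h^{2Q}+\delta/\Delta=O(\Delta^{\rho-1})$. Thus (iii) confirms the working hypothesis in the cases it covers, whereas in (i) the error grows faster than any power of $\Delta^{-1}$.

\begin{cor}\label{cor}
In the drift model, let $(D,Q)$ be unstable and let $y\in\mathcal C_b^{Q+1}(\R^D)$ be non-zero with compact support. Put
$$
L^*=(h\log\Delta^{-1})^{-1/\beta}.
$$
There are $c_1,C_1>0$ such that, as $\Delta\to0$, $\EE(y)\to\infty$ if $L_0\leq L\leq c_1L^*$, and $\EE(y)\to0$ if $L\geq C_1L^*$.
\end{cor}
\begin{proof}
We have $1/(hL^\beta)=(L^*/L)^\beta\log\Delta^{-1}$. For small $c_1$, the exponential in (i) outweighs the power of $h$. For large $C_1$, the exponential in (ii) is at most $h^{-1}$, and $\delta\leq Ce^{-cL}$ decays faster than any power of $\Delta$.
\end{proof}

Noise in another coordinate does not remove the obstruction.

\begin{thm}\label{thm:brown}
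Let $D=2$, $b=e_1$, $\sigma=\mathrm{diag}(0,1)$, $Q\equiv1,2\pmod4$ and $\beta=\beta(1,Q)$. Run Algorithm \ref{alg} on the full grid $\Gamma=\R^2$. There are $c,\Delta_0>0$ such that, whenever $\Delta\leq\Delta_0$, $L\geq L_0(\Delta)$ and $hL^\beta\leq c$,
$$
\sup_y\EE(y)\geq h^{2Q+3}\exp\left\{\frac{c}{hL^\beta}\right\}.
$$
The supremum is over smooth $y$ whose partial derivatives of orders $0,\ldots,Q+1$ are bounded by one.
\end{thm}

Finally, in the drift model the bias is the only obstruction.

\begin{prop}\label{prop:fix}
In the drift model, append the following step to Algorithm \ref{alg}. Draw $L$ fresh uniform points $U_l'$ in $\Gamma_\ii$, and add to $\hat y_n$ on $\Gamma_\ii$ the polynomial
$$
\frac1L\sum_{l=1}^L\big(\hat y_{n-1}(U'_l+\Delta e_1)-\hat y_n(U'_l)\big)\,\eta_\ii(U'_l)^\top\eta_\ii .
$$
Then $\EE(y)\leq C(h^{2Q}+\delta/\Delta)$ for all $D,Q\geq1$ and every compactly supported $y\in\mathcal C_b^{Q+1}(\R^D)$.
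\end{prop}

\subsection{Discussion}

\subsubsection{Scope and limitations}

{\it The simplest case:} For $D=Q=1$, the formulas of Section \ref{sec:spec} show that the mean of a wave of frequency $\omega$ per cube grows, to leading order, at the rate
$$
\frac1h\left(\frac{\omega^2}{3L}-\frac{\omega^4}{72}\right)
$$
per unit time. The bias thus acts as a backward heat equation, and the largest rate is $2/(hL^2)$. For $D\geq2$, the space $\PP$ always contains a component that is only linear in $x_1$, namely the one of degree $Q-1$ in $x'$. This is why no degree is stable there.
\\[0.2cm]
{\it Size of the effect:} The results are asymptotic and concern the mean squared error. They say nothing about almost sure behavior. In the case just described, with a few hundred samples per cube, the growth rate matters only for very small $h$. There is no conflict with the theorems of \cite{BS}, or with the experiments there, which are driven by non-degenerate Brownian motions.
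\\[0.2cm]
{\it Relevance of the model:} Coordinates without noise are common, for instance inventory levels or running averages. Any multi-step theorem for RAWBFST under the assumptions of the one-step theorem has to cover \eqref{eq:drift}. For $D\geq2$ it must therefore use at least of the order of $h^{-1/2}$ samples per cube, up to a logarithm. We prove matching upper bounds only in the drift model.

\subsubsection{Comparison to other divergence results}

Glasserman and Yu \cite{GY2} determine critical sample sizes for global polynomial bases whose degree grows, with a fixed number of time steps. Here the degree is fixed, every accepted regression is well conditioned, and the number of steps grows.

Least-squares value iteration is known to diverge when the norm used for fitting is not adapted to the dynamics \cite{TVR}. This happens even with exact projections. In our examples the sampling measure is Lebesgue measure, which is invariant, so the iteration with exact projections is non-expansive. The divergence is entirely a finite-sample effect.

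\subsubsection{Comparison to deterministic transport schemes}

In \cite{MPS}, a stable shift-and-project scheme loses stability when its integrals are replaced by fixed quadrature rules. Theorem \ref{thm:main} may be viewed as a counterpart for random nodes, with a sharp dependence on their number.

The unperturbed case of Lemma \ref{lem:disp} is the known dispersion relation of the discontinuous Galerkin method \cite{HA,Ai}. We include a short proof. Our perturbed operator resembles a flux reconstruction scheme \cite{Hu}, except that it does not conserve mass. A dependence on the order modulo $4$ is also familiar from the stability of Runge--Kutta methods on the imaginary axis \cite{KS}.

Bias expansions like the one in Lemma \ref{lem:bias} are classical for regression estimators \cite{Co}. We need a version with an $L^1$ remainder and with the eigenvalue test of \cite{CM,BS}. The residual correction in Proposition \ref{prop:fix} is a standard device, used for instance in \cite{Kr}. Another way to remove the bias of least squares is volume sampling \cite{DWH}.

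\section{The bias of least squares with brute-force SVD truncation}\label{sec:bias}

\subsection{A single regression}

Let $\mu$ be a probability measure, and let $\phi$ be an orthonormal basis of $\PP$ in $L^2(\mu)$, written as a column vector. Suppose that $k=|\phi|^2$ is bounded on the support of $\mu$. Write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\mu)$ and $L^1(\mu)$, and $\Pi$ for the orthogonal projection onto $\PP$. Note that $\|\Pi f\|\leq C\|f\|_1$.

For independent $V_1,\ldots,V_L$ with law $\mu$, put $\hat G=\frac1L\sum_l\phi(V_l)\phi(V_l)^\top$. Let $\GG$ be an event determined by $\hat G$ such that, for some $\varepsilon_0\in(0,1/2)$,
\begin{equation}\label{eq:good}
\{\|\hat G-I\|\leq\varepsilon_0\}\subset\GG\subset\{\lambda_{\min}(\hat G)\geq\varepsilon_0\}.
\end{equation}
The truncated regression is
$$
\hat\Pi f=\one_\GG\,\phi^\top\hat G^{-1}\frac1L\sum_l\phi(V_l)f(V_l).
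$$
With $r=f-\Pi f$, $\delta=P(\GG^c)$ and $\BB f=E[\hat\Pi r]$, we have
\begin{equation}\label{eq:split}
\hat\Pi f=\one_\GG\Pi f+\hat\Pi r,\qquad E[\hat\Pi f]=(1-\delta)\Pi f+\BB f .
\end{equation}

\begin{lem}\label{lem:bias}
With constants depending only on $\dim\PP$, $\varepsilon_0$ and the bound on $k$,
$$
\Big\|\BB f+\frac1L\Pi(kr)\Big\|\leq\frac{C}{L^{3/2}}\|r\|_1,\qquad E\|\hat\Pi r\|^2\leq\frac CL\|r\|^2,\qquad\delta\leq Ce^{-cL}.
$$
\end{lem}
\begin{proof}
The third bound is Hoeffding's inequality for the entries of $\hat G$. The second holds because $\|\hat G^{-1}\|\leq1/\varepsilon_0$ on $\GG$, and the vectors $\phi(V_l)r(V_l)$ are independent and centered.

By symmetry, the coefficient vector of $\BB f$ is $E[\one_\GG\hat G^{-1}\phi(V_1)r(V_1)]$. Put $Z_l=\phi(V_l)\phi(V_l)^\top-I$ and $Z=\hat G-I$. Then
$$
\one_\GG\hat G^{-1}=I-Z+Z^2+O(\|Z\|^3).
$$
For $\|Z\|\leq\varepsilon_0$ this is the Neumann series, and otherwise all terms are bounded. Moreover,
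$$
E[Z|V_1]=\frac{Z_1}L,\qquad E[Z^2|V_1]=\frac{Z_1^2+(L-1)E[Z_2^2]}{L^2},\qquad E[\|Z\|^3|V_1]\leq\frac C{L^{3/2}},
$$
where the last bound follows from the fourth moments of the entries. Hence
$$
E[\one_\GG\hat G^{-1}|V_1]=C_L-\frac1L\phi(V_1)\phi(V_1)^\top+O(L^{-3/2})
$$
with a deterministic matrix $C_L$. Multiply by $\phi(V_1)r(V_1)$ and take expectations. The term with $C_L$ vanishes, and the next one is the coefficient vector of $-\Pi(kr)/L$.
\end{proof}

\subsection{One step in the drift model}\label{sec:onestep}

Measure lengths in units of $h$, and put $\nu=\Delta/h$. Assumption \ref{ass} gives
\begin{equation}\label{eq:scales}
N\nu=T/h,\qquad\nu=o(h),\qquad\nu^2+\delta\leq C\Delta=C\nu h .
\end{equation}
Let $Su=u(\cdot+\nu e_1)$. Since $\PP$ is translation invariant, one step of the algorithm on the full grid is the random operator $R=\hat\Pi S$. Here $\hat\Pi$ acts independently on each cube, and in local coordinates $\mu$ is uniform on $[0,1]^D$ and $\phi$ is the Legendre basis. The test in Step 2 uses the basis $\phi(\cdot+\nu e_1)=(I+O(\nu))\phi$, so \eqref{eq:good} holds with a fixed $\varepsilon_0$.

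Let $u$ be piecewise polynomial, with pieces $p_\ii\in\PP$ in local coordinates. On cube $\ii$,
\begin{equation}\label{eq:strip}
Su=p_\ii(\cdot+\nu e_1)+\one_\Sigma\, g,\qquad\Sigma=\{x_1>1-\nu\},
\end{equation}
where $g(x)=p_{\ii+e_1}(x_1+\nu-1,x')-p_\ii(x_1+\nu,x')$. On the strip $\Sigma$,
\begin{equation}\label{eq:jump}
g(x)=p_{\ii+e_1}(0,x')-p_\ii(1,x')+O\big(\nu(\|p_\ii\|+\|p_{\ii+e_1}\|)\big).
\end{equation}

\begin{lem}\label{lem:energy}
For every piecewise polynomial $u\in L^2(\R^D)$,
$$
E\|Ru\|_{L^2}^2\leq(1+C\nu L^{-2})\|u\|_{L^2}^2 .
$$
\end{lem}
\begin{proof}
Fix a cube and let $f=Su$, so that $r=\one_\Sigma g-\Pi(\one_\Sigma g)$. By the Cauchy--Schwarz inequality, $\|r\|_1$ and $\|\Pi(\one_\Sigma g)\|$ are both at most $C\sqrt\nu\,\|\one_\Sigma g\|$. Thus $\|r\|\geq\frac12\|\one_\Sigma g\|$, and therefore $\|r\|_1\leq C\sqrt\nu\,\|r\|$. Now \eqref{eq:split} and Lemma \ref{lem:bias} give
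\begin{align*}
E\|\hat\Pi f\|^2&\leq\|\Pi f\|^2+2\langle\Pi f,\BB f\rangle+E\|\hat\Pi r\|^2\\
&\leq\|f\|^2-\Big(1-\frac CL\Big)\|r\|^2+\frac{C\sqrt\nu}L\|f\|\,\|r\|\leq\Big(1+\frac{C\nu}{L^2}\Big)\|f\|^2 .
\end{align*}
Sum over the cubes and use that $S$ is an isometry.
\end{proof}

The mean step has the form $(E[Ru])_\ii=M^{(0)}p_\ii+M^{(1)}p_{\ii+e_1}$ with linear maps $M^{(0)},M^{(1)}$ on $\PP$. On waves $p_\ii=e^{\im\omega i_1}p$ it acts through the symbol
$$
M(\omega)=M^{(0)}+e^{\im\omega}M^{(1)}.
$$
For polynomials $f(x')$ of degree at most $Q$, define $\KK_0f,\KK_1f\in\PP$ by requiring, for all $v\in\PP$,
$$
\langle\KK_0f,v\rangle=\int f(x')v(1,x')\,dx',\qquad
\langle\KK_1f,v\rangle=\langle k\,\KK_0f,v\rangle-\int f(x')(kv)(1,x')\,dx'.
$$
The integrals are over $[0,1]^{D-1}$. For $D=1$ they are omitted and $f$ is a number. For any linear map $\KK$ of this type, let
$$
J_\omega p=e^{\im\omega}p(0,\cdot)-p(1,\cdot),\qquad A(\omega,\KK)p=\partial_1p+\KK J_\omega p .
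$$

\begin{lem}\label{lem:symbol}
There is a real map $\KK=\KK_0+L^{-1}\KK_1+O(L^{-3/2})$, independent of $\omega$, such that
$$
M(\omega)=I+\nu\big(A(\omega,\KK)+O(h)\big).
$$
Both $\KK$ and $M(\omega)$ commute with the reflection $x'\mapsto(1,\ldots,1)-x'$.
\end{lem}
\begin{proof}
The operator $\Pi+\BB$ fixes $\PP$ and is bounded on $L^1(\mu)$. By \eqref{eq:split}, \eqref{eq:strip} and \eqref{eq:jump},
$$
M(\omega)p=p+\nu\partial_1p+(\Pi+\BB)(\one_\Sigma J_\omega p)+O\big((\nu^2+\delta)\|p\|\big).
$$
Let $F=\nu^{-1}\one_\Sigma f(x')$, so that $\|F\|_1\leq\|f\|$. Testing against $v\in\PP$ shows that
$$
\Pi F=\KK_0f+O(\nu\|f\|),\qquad-\Pi\big(k(F-\Pi F)\big)=\KK_1f+O(\nu\|f\|).
$$
Define $\KK f$ as $\KK_0f+L^{-1}\KK_1f$ plus the term $\BB F+L^{-1}\Pi(k(F-\Pi F))$, which is $O(L^{-3/2}\|f\|)$ by Lemma \ref{lem:bias}. The expansion then follows from \eqref{eq:scales}. The reflection preserves $\mu$ and $\Sigma$, and changes only the signs of the Legendre products. It therefore preserves $k$ and the test in Step 2, which proves the last claim.
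\end{proof}

\section{Spectral analysis of the mean step}\label{sec:spec}

We use the following facts on matrices \cite[Chapter II]{Ka}. The Riesz projection $P(B)$ of an isolated group of eigenvalues depends analytically on the matrix $B$. So does the sum $\tr(BP(B))$ of these eigenvalues, and its derivative in a direction $B'$ is $\tr(P(B)B')$.

\subsection{One space dimension}

For $q\geq1$ let $\PP_q$ be the univariate polynomials of degree at most $q$, with the norm of $L^2(0,1)$. The polynomial $\ell_q=\sum_{n=0}^q(2n+1)\LL_n$ satisfies $\int_0^1\ell_qv=v(1)$ for all $v\in\PP_q$. For real $\kappa\in\PP_q$, consider the operator
$$
A_q(\omega,\kappa)p=p'+(J_\omega p)\,\kappa,\qquad p\in\PP_q .
$$

\begin{lem}\label{lem:disp}
(i) For $|\omega|\leq\pi$, all eigenvalues of $A_q(\omega,\ell_q)$ have negative real part, except for the algebraically simple eigenvalue $0$ at $\omega=0$, whose eigenvector is the constant $1$.

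(ii) Let $\lambda=\lambda(\omega,\kappa)$ be the continuation of this eigenvalue to a small neighborhood of $(0,\ell_q)$. Then
\begin{equation}\label{eq:disp}
e^{\im\omega-\lambda}=1+\lambda^{q+1}\Phi(\lambda,\kappa),\qquad
\Phi(\lambda,\kappa)=e^{-\lambda}\,\frac{1-\int_0^1\kappa(x)e^{\lambda(1-x)}dx}{\sum_{n=0}^q\lambda^{q-n}\kappa^{(n)}(0)} .
\end{equation}
Its eigenvectors satisfy $|J_\omega p|\asymp|\omega|^{q+1}\|p\|$, and $-\re\lambda(\omega,\ell_q)\asymp\omega^{2q+2}$.
\end{lem}
\begin{proof}
(i) Integration by parts gives
\begin{equation}\label{eq:diss}
2\re\langle A_q(\omega,\ell_q)p,p\rangle=|p(1)|^2-|p(0)|^2+2\re\big(J_\omega p\;\overline{p(1)}\big)=-|J_\omega p|^2 .
\end{equation}
An eigenvector with $\re\lambda\geq0$ therefore has $J_\omega p=0$ and $p'=\lambda p$. This forces $p$ to be constant, $\lambda=0$ and $\omega=0$. Every element of the range of $A_q(0,\ell_q)$ has integral zero, so the eigenvalue is algebraically simple.

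(ii) For $\omega=0$, constants are eigenvectors with $\lambda=0$, and the claims are trivial. Let $\omega\neq0$ and put $j=J_\omega p$. As in (i), $j\neq0$. Apply $\sum_{n=0}^q\lambda^{q-n}\partial^n$ to the equation $\lambda p-p'=j\kappa$. This yields
\begin{equation}\label{eq:eigvec}
\lambda^{q+1}p=j\sum_{n=0}^q\lambda^{q-n}\kappa^{(n)},
\end{equation}
where the sum is close to the non-zero constant $\ell_q^{(q)}$. Integrating the same equation against $e^{-\lambda x}$ gives
$$
p(0)-e^{-\lambda}p(1)=j\int_0^1\kappa(x)e^{-\lambda x}dx .
$$
Insert $p(1)=e^{\im\omega}p(0)-j$, and use \eqref{eq:eigvec} at $x=0$ to eliminate $j/p(0)$. The result is \eqref{eq:disp}. In particular $\lambda=\im\omega+O(|\omega|^{q+1})$. The remaining claims now follow from \eqref{eq:eigvec} and \eqref{eq:diss}.
\end{proof}

The next lemma finds the sign of the effect of the bias. Let $1\leq q\leq Q$, and let
\begin{equation}\label{eq:weight}
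w=\sum_{n=0}^Qc_n\LL_n^2\quad\text{with all }c_n>0 .
\end{equation}
Define $\kappa_w\in\PP_q$ by $\int_0^1\kappa_wv=\int_0^1w\ell_qv-w(1)v(1)$ for $v\in\PP_q$. Let $n_q$ be the even one of the numbers $q+1$ and $q+2$. Put $s_q=1$ for $q\equiv1,2\pmod4$, and $s_q=-1$ otherwise.

\begin{lem}\label{lem:sign}
Suppose that $\kappa=\ell_q+L^{-1}(\kappa_w+o(1))$ is real. There is $\omega_0>0$ such that, for $|\omega|\leq\omega_0$,
$$
\re\lambda(\omega,\kappa)=s_q\,U\,\frac{\omega^{n_q}}L-V\omega^{2q+2},
$$
where $U$ and $V$ lie between two positive constants.
\end{lem}
\begin{proof}
By Adams' linearization formula \cite[Lecture 5]{As}, $\LL_n^2$ is a combination of $\LL_0,\LL_2,\ldots,\LL_{2n}$ with positive coefficients. Hence $w=\sum_nw_n\LL_n$, where $w_n>0$ for even $n\leq2Q$ and $w_n=0$ otherwise. As $2Q>q$,
$$
a_0:=-\int_0^1\kappa_w=w(1)-\sum_{n\leq q}w_n=\sum_{n>q}w_n>0 .
$$
The Christoffel--Darboux formula reads $(1-x)\ell_q=\frac{q+1}2(\LL_q-\LL_{q+1})$. For even $q$ it gives
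$$
a_1:=\int_0^1(1-x)\kappa_w=\int_0^1(1-x)w\ell_q=\frac{(q+1)w_q}{2(2q+1)}>0 .
$$
From $\LL_n(x)=\binom{2n}n(x^n-\frac n2x^{n-1}+\cdots)$ we get
$$
\ell_q^{(q)}=\frac{(2q+1)!}{q!}=:d_q,\qquad\ell_q^{(q-1)}(0)=-\frac q{2q+1}\,d_q .
$$
Write $\Phi(\lambda,\kappa)=\Phi_0+\Phi_1\lambda+\cdots$. Since $\int\ell_q=1$ and $\int(1-x)\ell_q=0$, we obtain
$$
\Phi_0=\frac{a_0+o(1)}{d_qL},\qquad\text{and, for even }q,\qquad
\Phi_1=-\frac{a_1+\frac{q+1}{2q+1}a_0+o(1)}{d_qL}.
$$

The eigenvalue is a power series in $z=\im\omega$ whose coefficients are real and analytic in $\kappa$. Inverting \eqref{eq:disp} gives $\lambda=z-\Phi_0z^{q+1}+O(z^{q+2})$. For $q\geq2$ we have $2q+1\geq q+3$, and so
$$
\lambda=z-\Phi_0z^{q+1}-\Phi_1z^{q+2}+O(z^{q+3}).
$$
Only even powers of $z$ contribute to $\re\lambda$. The first of them has exponent $n_q$. Its contribution is $-(-1)^{(q+1)/2}\Phi_0\,\omega^{q+1}$ for odd $q$, and $-(-1)^{(q+2)/2}\Phi_1\,\omega^{q+2}$ for even $q$. In both cases it equals $s_q(a+o(1))\omega^{n_q}/L$ with a constant $a>0$, and it vanishes for $\kappa=\ell_q$. By analyticity, the sum of the higher powers changes by $O(\omega^{n_q+2}/L)$ between $\ell_q$ and $\kappa$. Thus
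$$
\re\lambda(\omega,\kappa)=\re\lambda(\omega,\ell_q)+s_q\big(a+o(1)+O(\omega^2)\big)\frac{\omega^{n_q}}L ,
$$
and Lemma \ref{lem:disp} completes the proof.
\end{proof}

Suppose that $q=Q$ and $s_Q=1$. Then $\beta(1,Q)=(2Q+2)/(2Q+2-n_Q)$. For a small fixed $\theta>0$, the lemma therefore gives
\begin{equation}\label{eq:growth}
\re\lambda(\omega_L,\kappa)\geq cL^{-\beta(1,Q)},\qquad\omega_L=\theta L^{-1/(2Q+2-n_Q)} .
\end{equation}

\subsection{Growing waves in every dimension}

Let $\phi_\jj(x')$, $\jj\in\N_0^{D-1}$, be the orthonormal Legendre products, and put $q_\jj=Q-|\jj|_1$. Then $\PP$ is the orthogonal sum of the spaces $\PP_{q_\jj}\phi_\jj$ with $q_\jj\geq0$. The definitions show that $\KK_0\phi_\jj=\ell_{q_\jj}\phi_\jj$. For $q_\jj\geq1$, the component of $\KK_1\phi_\jj$ in $\PP_{q_\jj}\phi_\jj$ is $\kappa_{w_\jj}\phi_\jj$, where
\begin{equation}\label{eq:wj}
w_\jj(x_1)=\int k(x_1,x')\phi_\jj(x')^2\,dx' .
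\end{equation}
This weight has the form \eqref{eq:weight}, because $k$ is the sum of the squared basis functions.

\begin{lem}\label{lem:radius}
Let $(D,Q)$ be unstable, and let $hL^\beta$ be below a sufficiently small constant. Then, for some $\omega$, the spectral radius of $M(\omega)$ is at least $1+c\nu L^{-\beta}$.
\end{lem}
\begin{proof}
It suffices to find an eigenvalue of $(M(\omega)-I)/\nu=A(\omega,\KK)+O(h)$ with real part at least $cL^{-\beta}-Ch$. For $D=1$ this follows from \eqref{eq:growth} with $w=k$. Indeed, the simple eigenvalue is a Lipschitz function of the matrix near $A_Q(0,\ell_Q)$.

Let $D\geq2$, and let $W$ be the sum of those spaces $\PP_{q_\jj}\phi_\jj$ for which $q_\jj$ is odd. Denote their number by $m$. At least one of them has $q_\jj=1$. The space $W$ is an eigenspace of the reflection in Lemma \ref{lem:symbol}, so we may restrict all operators to $W$. There $A(\omega,\KK_0)$ is the direct sum of the $A_{q_\jj}(\omega,\ell_{q_\jj})$. At $\omega=0$ it has the eigenvalue $0$ with algebraic multiplicity $m$. For nearby matrices $B$, let $\Lambda(B)$ be the sum of the $m$ eigenvalues near $0$. We can expand
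$$
\Lambda(A(\omega,\KK))=\sum_{n\geq0}\Lambda_n(\KK)(\im\omega)^n
$$
with real coefficients that are analytic in $\KK$. For every $\KK$, the operator $A(0,\KK)$ annihilates the $m$ functions $\phi_\jj$. Hence $\Lambda_0=0$ and
$$
\re\Lambda(A(\omega,\KK))=-\Lambda_2(\KK)\,\omega^2+O(\omega^4).
$$

The Riesz projection of $A(\omega,\KK_0)$ is block diagonal. By the formula for the derivative of $\Lambda$, the derivative of $\Lambda_2$ at $\KK_0$ in the direction $\KK_1$ depends only on the block diagonal part $\KK_1^{\rm d}:\phi_\jj\mapsto\kappa_{w_\jj}\phi_\jj$. Therefore
$$
\Lambda_2(\KK)=\Lambda_2(\KK_0+L^{-1}\KK_1^{\rm d})+O(L^{-3/2}).
$$
On the right we can apply Lemma \ref{lem:sign} to each block. A block with $q_\jj=1$ contributes at least $c/L$ to $-\Lambda_2$. A block with $q_\jj\geq3$ contributes nothing, since $n_{q_\jj}\geq4$. It follows that
$$
\re\Lambda\big((M(\omega)-I)/\nu\big)\geq\frac{c\,\omega^2}L-C\omega^4-Ch .
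$$
For $\omega^2=\theta/L$ with small fixed $\theta>0$, this is at least $cL^{-2}-Ch$. One of the $m$ eigenvalues has real part at least the average.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The lower bound}

We show that the sampling noise of one regression in the first step already excites the growing wave. A bounded non-constant function is not a polynomial. Hence there is a point $x^*$ at which the homogeneous Taylor term $H$ of $y$ of degree $Q+1$ is non-zero. Let $\Gamma_\ii$ be the cube containing $x^*$, and let $p^*\in\PP$ be the piece of $\hat y_1$ on it, in local coordinates.

\begin{lem}\label{lem:seed}
The covariance operator of $p^*$ satisfies $\lambda_{\min}(\Cov p^*)\geq ch^{2Q+2}/L$.
\end{lem}
\begin{proof}
We have $p^*=\hat\Pi f$ with $f(x)=y(h(\ii+x)+\Delta e_1)$. By Taylor's theorem, $h^{-Q-1}(f-\Pi f)$ converges uniformly to the non-zero polynomial $r_0=H-\Pi H$. Take any sequence $\Delta\to0$ with $L\geq L_0(\Delta)$. Then $P(\GG)\to1$ and $\hat G\to I$ in probability. By the central limit theorem for bounded triangular arrays, the coefficient vector of $\sqrt L\,h^{-Q-1}(p^*-\Pi f)$ converges in law to a Gaussian vector. Its covariance $\int r_0^2\phi\phi^\top d\mu$ is positive definite.

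Variances are lower semicontinuous under convergence in law, since a variance is half the second moment of the difference of two independent copies. Apply this to the components along a convergent subsequence of unit eigenvectors for the smallest eigenvalue. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i)]
Write $M(\omega)^{N-1}=\sum_{j=0}^{N-1}e^{\im j\omega}M_j$. The map $M_j$ describes the mean influence of cube $\ii$ on cube $\ii-je_1$ over $N-1$ steps. By Lemma \ref{lem:radius} and \eqref{eq:scales},
$$
\sum_j\|M_j\|\geq(1+c\nu L^{-\beta})^{N-1}\geq\exp\left\{\frac{c'}{hL^\beta}\right\}=:\Theta .
$$
We may assume that $\Theta\geq2$, by decreasing the constant in the condition on $hL^\beta$. Lemma \ref{lem:symbol} also gives $M^{(0)}=I+O(\nu)$ and $M^{(1)}=O(\nu)$. Hence
$$
\sum_je^j\|M_j\|\leq\big(\|M^{(0)}\|+e\|M^{(1)}\|\big)^{N-1}\leq e^{C'/h},
$$
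so the norms $\|M_j\|$ with $j>C'/h$ sum to at most one. Consequently $\|M_j\|\geq ch\Theta$ for some $j\leq C'/h$.

In the original units, the cubes $\ii,\ii-e_1,\ldots,\ii-je_1$ lie in a fixed bounded set. They are thus contained in $\Gamma$, and the density of $\mu_1$ is bounded below on them. Let $p^{**}$ be the piece of $\hat y_N$ on the last of these cubes. The algorithm is linear in its input, and different cubes and steps use independent samples. Moreover, cube $\ii$ influences cube $\ii-je_1$ only through the cubes between them. Therefore $E[p^{**}|p^*]$ equals $M_jp^*$ plus a deterministic polynomial. Since $y_N$ is deterministic, Lemma \ref{lem:seed} yields
$$
\EE(y)\geq ch^D\,E\|p^{**}-E[p^{**}]\|^2\geq ch^D\|M_j\|^2\lambda_{\min}(\Cov p^*)\geq\frac{c\,h^{D+2Q+4}}L\,\Theta^2 .
$$
Finally $L\leq h^{-1/2}$, so that $c/L\geq h$ for small $\Delta$.
\end{proof}

\subsection{The upper bounds}

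Let $R_1,\ldots,R_N$ be independent copies of $R$. Put $\alpha=L^{-\beta}$ if $(D,Q)$ is unstable, and $\alpha=0$ otherwise.

\begin{lem}\label{lem:stab}
For all $n\leq N$ and all piecewise polynomial $u\in L^2(\R^D)$,
$$
E\|R_n\cdots R_1u\|^2_{L^2}\leq Ce^{C\alpha/h}\|u\|^2_{L^2}.
$$
\end{lem}
\begin{proof}
For $D\geq2$ this follows from Lemma \ref{lem:energy}. Let $D=1$, and write $A=A_Q(\omega,\kappa)$ for the operator in Lemma \ref{lem:symbol}. Fix a small $\omega_0$. For $|\omega|\leq\omega_0$ let $P$ be the Riesz projection of $\lambda(\omega,\kappa)$, and for $\omega_0<|\omega|\leq\pi$ let $P=0$. By Lemma \ref{lem:disp} (i) and compactness, the matrices $A-P$ are bounded and have their spectra in a fixed half-plane $\{\re z\leq-c\}$. Thus
$$
H_\omega=\int_0^\infty e^{t(A-P)^*}e^{t(A-P)}\,dt
$$
satisfies $cI\leq H_\omega\leq CI$ and $2\re\langle H_\omega(A-P)v,v\rangle=-\|v\|^2$ for all $v$. Define a Hilbert norm on $\PP_Q$ by
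$$
\|p\|_\omega^2=\|Pp\|^2+\langle H_\omega v,v\rangle,\qquad v=p-Pp .
$$
It is uniformly equivalent to $\|p\|$.

Lemma \ref{lem:sign} and Young's inequality give $\re\lambda\leq C\alpha-c\omega^{2Q+2}$ for $|\omega|\leq\omega_0$. Lemma \ref{lem:disp} gives $|J_\omega p|^2\leq C(\omega^{2Q+2}\|Pp\|^2+\|v\|^2)$. Hence
$$
2\re\langle Ap,p\rangle_\omega=2\re\lambda\,\|Pp\|^2-\|v\|^2\leq C\alpha\|p\|^2-c|J_\omega p|^2 ,
$$
where the term with $\lambda$ is absent if $P=0$. For $u$ with pieces $p_m$, $m\in\Z$, put
$$
\|u\|_*^2=\frac1{2\pi}\int_{-\pi}^\pi\Big\|\sum_me^{-\im m\omega}p_m\Big\|_\omega^2d\omega,\qquad
\mathcal J(u)=\sum_m|p_{m+1}(0)-p_m(1)|^2 .
$$
By Parseval's identity, $\|\cdot\|_*$ is uniformly equivalent to the $L^2$-norm. Together with Lemma \ref{lem:symbol} and \eqref{eq:scales}, the previous estimate gives
$$
\|E[Ru]\|_*^2\leq(1+C\nu\alpha+C\Delta)\|u\|_*^2-c\nu\mathcal J(u).
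$$
On each cube we have $\|r\|\leq\|\one_\Sigma g\|$. So \eqref{eq:split}, \eqref{eq:jump} and Lemma \ref{lem:bias} imply
$$
E\|Ru-E[Ru]\|_*^2\leq\frac{C\nu}L\mathcal J(u)+C(\delta+\nu^3)\|u\|_*^2 .
$$
Add the two bounds. As $L$ is large, $E\|Ru\|_*^2\leq(1+C\nu\alpha+C\Delta)\|u\|_*^2$. Iterating proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (ii) and (iii)]
A cube reads values only from itself and from its neighbor in direction $e_1$. The iterates on the full grid therefore vanish on all rows of cubes that miss the support of $y$, and on all cubes to the right of that support. For small $\Delta$ it follows that they coincide on $\Gamma$ with the iterates of Algorithm \ref{alg}. Also $y_N=0$ outside $\Gamma$. It thus suffices to bound the error on the full grid in $L^2(dx)$, taken in the original units.

Let $\Pi$ act cube by cube, and put $\varepsilon_n=\hat y_n-\Pi y_n$. By Taylor's theorem, each piece of $\Pi y_n$ differs from $y_n$ by $O(h^{Q+1})$ on its own cube and on the adjacent ones. Only $O(h^{-D})$ pieces are non-zero. By \eqref{eq:split} and Lemma \ref{lem:bias}, $E\|\varepsilon_1\|^2_{L^2}\leq C(h^{2Q+2}+\delta)$. For $n\geq2$,
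$$
\varepsilon_n=R_n\varepsilon_{n-1}+\chi_n,\qquad\chi_n=(\hat\Pi-\Pi)S\Pi y_{n-1}+\Pi S(\Pi y_{n-1}-y_{n-1}),
$$
where $\hat\Pi$ uses the samples of step $n$.

In the decomposition \eqref{eq:strip} of $S\Pi y_{n-1}$ we have $g=O(h^{Q+1})$. The residual on a cube hence satisfies $\|r\|_1\leq C\nu h^{Q+1}$ and $\|r\|^2\leq C\nu h^{2Q+2}$. This controls the first term of $\chi_n$ through \eqref{eq:split} and Lemma \ref{lem:bias}. For the second term, let $v$ be a polynomial of norm one on a cube, extended by zero. By orthogonality, in local coordinates,
$$
\langle S(\Pi y_{n-1}-y_{n-1}),v\rangle=\int(\Pi y_{n-1}-y_{n-1})\big(v(\cdot-\nu e_1)-v\big)\,dx=O(\nu h^{Q+1}).
$$
Summing over the cubes, we find
\begin{equation}\label{eq:defect}
\|E[\chi_n]\|_{L^2}\leq C(\nu h^{Q+1}+\delta),\qquad E\|\chi_n-E[\chi_n]\|_{L^2}^2\leq C(\nu h^{2Q+2}+\delta).
\end{equation}

Now $\varepsilon_N=R_N\cdots R_2\varepsilon_1+\sum_{n=2}^NR_N\cdots R_{n+1}\chi_n$. The terms $R_N\cdots R_{n+1}(\chi_n-E[\chi_n])$ are mutually orthogonal in mean square, because $\chi_n$ is independent of all later steps. Lemma \ref{lem:stab} therefore gives
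$$
E\|\varepsilon_N\|^2_{L^2}\leq Ce^{C\alpha/h}\Big(h^{2Q+2}+\delta+N^2(\nu h^{Q+1}+\delta)^2+N(\nu h^{2Q+2}+\delta)\Big).
$$
Since $N\nu=T/h$ and $N\delta\leq C$, the bracket is $O(h^{2Q}+\delta/\Delta)$. Adding $\|y_N-\Pi y_N\|_{L^2}^2=O(h^{2Q+2})$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fix}]
The additional step replaces $\hat\Pi$ by a linear operator $\tilde\Pi$. Given the first sample, $\tilde\Pi f$ has mean $\Pi f$ and variance at most $C\|f-\hat\Pi f\|^2/L$. By \eqref{eq:split} and Lemma \ref{lem:bias},
$$
E[\tilde\Pi f]=\Pi f,\qquad E\|\tilde\Pi f-\Pi f\|^2\leq\frac CL\big(\|r\|^2+\delta\|f\|^2\big).
$$
For large $L$ this gives $E\|\tilde\Pi f\|^2\leq(1+\delta)\|f\|^2$, so Lemma \ref{lem:stab} holds with $\alpha=0$. It also gives \eqref{eq:defect} and the bound on $\varepsilon_1$. The rest of the preceding proof is unchanged.
\end{proof}

\section{Proof of Theorem \ref{thm:brown}}\label{sec:brown}

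We again measure lengths in units of $h$. Put $\epsilon=\sqrt\Delta/h$ and $\zeta=[\xi_2]_{r_2}$, where $\xi_2$ is the second coordinate of $\xi$. Then $\nu=h\epsilon^2$, $\epsilon r_2\to0$ and $E[\zeta^2]\to1$. One step is now $R=G\hat\Pi S$, where $Gp(x)=E[p(x_1,x_2+\epsilon\zeta)]$ is applied to the polynomial fitted for each cube. The design law $\mu$ is that of a uniform point of $[0,1]^2$ plus $(0,\epsilon\zeta)$. It converges to the uniform law, and its support stays bounded. So Lemma \ref{lem:bias} applies with uniform constants. In this section $\Pi$ and $\BB$ refer to this $\mu$, while the inner product on $\PP$ remains that of $L^2([0,1]^2)$.

Let $W\subset\PP$ consist of the polynomials that are symmetric under $x_2\mapsto1-x_2$, and let $W_0\subset W$ consist of those depending on $x_1$ only. By symmetry, the mean step preserves the waves $p_\ii=e^{\im\omega i_1}p$ with profile $p\in W$. Let $M(\omega)$ be its action on the profile. Write $\tilde p$ for the $1$-periodic extension of $p$ in $x_2$. For a wave $u$ with profile $p$ we have $\|Su-\tilde p\|_1\leq C\nu\|p\|$. Hence
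\begin{equation}\label{eq:twoscale}
M(\omega)=I+\epsilon^2(\DD_\Delta+hB),\qquad\DD_\Delta p=\epsilon^{-2}\big(G(\Pi+\BB)\tilde p-p\big),
\end{equation}
with a uniformly bounded operator $B=B(\omega)$ on $W$.

\begin{lem}\label{lem:fast}
The operator $\DD_\Delta$ vanishes on $W_0$. It converges to the operator $\DD$ on $W$ given by $\langle\DD p,v\rangle=-\frac12\langle\partial_2p,\partial_2v\rangle$.
\end{lem}
\begin{proof}
For $p\in W_0$ we have $\tilde p=p=Gp$. For general $p\in W$, the difference $\tilde p-p$ vanishes for $x_2\in[0,1]$. By symmetry, for small $t>0$ it equals $-2t\,\partial_2p(x_1,1)+O(t^3)$ at $x_2=1+t$, and $2t\,\partial_2p(x_1,0)+O(t^3)$ at $x_2=-t$. At both points the density of $\mu$ is $P(\epsilon\zeta\geq t)$, and
$$
\int_0^\infty t\,P(\epsilon\zeta\geq t)\,dt=\frac{\epsilon^2}4E[\zeta^2].
$$
Thus $\|\tilde p-p\|_1=O(\epsilon^2)$, so that $\BB\tilde p=o(\epsilon^2)$. Moreover, for real $v\in W$,
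$$
\langle\Pi\tilde p-p,v\rangle=-\frac{\epsilon^2}2\int_0^1\big[v\,\partial_2p\big]_{x_2=0}^{x_2=1}\,dx_1+o(\epsilon^2).
$$
Finally $G=I+\frac{\epsilon^2}2\partial_2^2+o(\epsilon^2)$. Integration by parts gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:brown}]
The operator $\DD$ is symmetric with kernel $W_0$. Let $P_\Delta$ be the Riesz projection of $\DD_\Delta$ for the eigenvalues near $0$. By Lemma \ref{lem:fast}, it is real, has range $W_0$, satisfies $P_\Delta\DD_\Delta=0$, and converges to the orthogonal projection onto $W_0$. The corresponding projection of $\DD_\Delta+hB$ is $P'=P_\Delta+O(h)$. So $P_\Delta$ maps the range of $P'$ bijectively onto $W_0$, with inverse $I+O(h)$. By \eqref{eq:twoscale}, this bijection transforms the restriction of $M(\omega)$ to the range of $P'$ into
\begin{equation}\label{eq:reduced}
I+\nu\big(P_\Delta B|_{W_0}+O(h)\big).
\end{equation}

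For $p\in W_0$, the computation in Lemma \ref{lem:symbol} gives
$$
Bp=p'+(J_\omega p)\,\tilde\kappa+O(h\|p\|),\qquad\tilde\kappa=G(\Pi+\BB)(\nu^{-1}\one_\Sigma).
$$
As $\mu$ is a product measure, $\Pi$ acts on functions of $x_1$ as the univariate projection. Therefore $G\Pi(\nu^{-1}\one_\Sigma)=\ell_Q+O(\nu)$. The condition $hL^\beta\leq c$ implies $\nu=o(1/L)$. By Lemma \ref{lem:bias} and the convergence of $\mu$,
$$
\tilde\kappa=\ell_Q+L^{-1}(\KK_11+o(1)),\qquad\kappa:=P_\Delta\tilde\kappa=\ell_Q+L^{-1}(\kappa_{w_0}+o(1)),
$$
where $w_0$ is the weight \eqref{eq:wj} for $\jj=0$. Hence \eqref{eq:reduced} equals $I+\nu(A_Q(\omega,\kappa)+O(h))$.

Choose $\omega=\omega_L$ as in \eqref{eq:growth}. If $hL^\beta$ is small enough, $M(\omega_L)$ has an eigenvalue of modulus at least $1+c\nu L^{-\beta}$. Since $\omega_L\to0$, its spectral projection converges to a projection that fixes the constant $1$.

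In the original units, take the terminal condition $e^{\im\omega_Lx_1/h}$. The mean of the first iterate is a wave with profile $1+o(1)$ in $W$. The profile of $E[\hat y_N]$ therefore has norm at least
$$
c\,(1+c\nu L^{-\beta})^{N-1}\geq c\exp\left\{\frac{c'}{hL^\beta}\right\}.
$$
The exact solution has modulus one. For small $hL^\beta$, a bound of the same form thus holds for $\|E[\hat y_N]-y_N\|_{L^2(\mu_1)}$. By linearity and Jensen's inequality, one of the functions $h^{Q+1}\cos(\omega_Lx_1/h)$ and $h^{Q+1}\sin(\omega_Lx_1/h)$ satisfies
$$
\EE(y)\geq c\,h^{2Q+2}\exp\left\{\frac{2c'}{hL^\beta}\right\}.
$$
Both functions belong to the class in the theorem, and $c\geq h$ for small $\Delta$.
\end{proof}

\section{Outlook}

The proof of Lemma \ref{lem:energy} uses only that a sample rarely leaves its cube and that Lebesgue measure is invariant. For arbitrary constant $b$ and $\sigma$, the exit probability is $O(\sqrt\Delta/h)$, and Step 3 is non-expansive by Jensen's inequality. The same proof then gives mean square stability on the full grid once $L\geq h^{-1/2}\Delta^{-1/4}$. We do not know the critical sample size in the setting of Theorem \ref{thm:brown}. We also do not know it when the drift of the noise-free coordinate depends on the noisy one, as it does for Asian options.

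Proposition \ref{prop:fix} suggests removing the bias rather than raising the sample size. Whether such a correction preserves logarithmic sample sizes for degenerate non-linear recursions with derivative weights is not addressed by our arguments.

\end{document}
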